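# A Short Proof of Post Nonlinear ISA Separability for Analytic Distortions and Somewhere Constant Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the separability theorem of Szabó, Póczos, Szirtes and Lőrincz for Post Nonlinear Independent Subspace Analysis (PNL-ISA). As in their theorem, both matrices are mixing, the residual distortion is an analytic bijection, and the source and its estimate have independent components and densities that are constant and nonzero on some open set. We show that the distortion is then affine, and that the source is recovered up to a translation, invertible maps within the subspaces, and a permutation of coordinates. Whole components are permuted under either usual convention of linear ISA, irreducibility or admissibility. An example shows that some such convention is necessary. The proof uses no linear separability theorem, and the original smoothness, covariance and non-gaussianity assumptions are dropped.

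## 1 Introduction

Independent Component Analysis (ICA) seeks independent scalar sources from an unknown linear mixture of them [1]. In its post nonlinear version (PNL-ICA), each sensor also distorts its input by an unknown function [2]. In Independent Subspace Analysis (ISA), the mixture stays linear, but the independent sources are vectors [3]. Szabó, Póczos, Szirtes and Lőrincz [4] joined the two extensions in the PNL-ISA model. Their main theorem concerns analytic distortions, mixing matrices, and densities that are somewhere constant and nonzero. It says that the model then has only the ambiguities of linear ISA, together with translations. It extends a result of Theis [5] on scalar sources.

The argument of [4] is the only one we know for vector sources. It has two stages. The first derives and solves a nonlinear matrix differential equation for Jacobian determinants, following two lemmas of [6], and concludes that the distortion is affine. The second invokes the separability theorem of linear ISA [7], which rests on the multivariate Darmois–Skitovich theorem.

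In this paper we remove these ingredients. In the first stage we keep the outline of [4, 5], but the only equation to solve is $\varphi'''=0$, and the last step is that a bounded polynomial is constant. For the second stage we use a different idea: a maximal region of constant positive density is a Cartesian product for every independent decomposition, and it has finite volume. One line of algebra then shows that the projections of any two such decompositions commute.

One point in the statement of [4] needs correction. If its "permutation" is to move whole components, that conclusion is false without a further condition, even when there is no distortion. We prove the conclusion unconditionally for a permutation of coordinates, and for whole components under each of the two conditions used in linear ISA.

Section 2 fixes the model. Section 3 contains the theorem and its complete proof. Section 4 illustrates the hypotheses and gives the counterexample, and Section 5 concludes.

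## 2 The PNL-ISA Model

Let $D=dM$, and divide the coordinates of $\mathbb R^D$ into $M$ consecutive *blocks* of size $d$. We write $\mathbf s=[\mathbf s_1;\dots;\mathbf s_M]$ with $\mathbf s_m\in\mathbb R^d$. A $D\times D$ matrix $\mathbf A$ has entries $a_{ij}$ and $d\times d$ blocks $\mathbf A_{mn}$. The set of invertible $D\times D$ matrices is $Gl(D)$, and $*$ denotes transposition.

The observation is $\mathbf x=\mathbf f(\mathbf A\mathbf s)$ and the estimate is $\mathbf e=\mathbf W\mathbf g(\mathbf x)$. Here $\mathbf A,\mathbf W\in Gl(D)$, and $\mathbf f,\mathbf g$ are *component-wise*: they act on each coordinate separately. With $\mathbf h=\mathbf g\circ\mathbf f$,

$$\mathbf e=\mathbf W\mathbf h(\mathbf A\mathbf s),\qquad \mathbf h(\mathbf y)=[h_1(y_1);\dots;h_D(y_D)].\tag{1}$$

The hypotheses use three notions from [4].

1. A random vector $\mathbf s$ is *$d$-independent* if $\mathbf s_1,\dots,\mathbf s_M$ are independent.
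2. A matrix $\mathbf A\in Gl(D)$ is *mixing* if each block row $[\mathbf A_{m1},\dots,\mathbf A_{mM}]$ contains at least two invertible blocks.
3. A random vector is *flat* on a nonempty open set if its law there is a positive multiple of Lebesgue measure. It is *somewhere flat* if such a set exists. This is the locally constant nonzero density of [4], with nothing required outside the set.

Two further notions come from linear ISA. A matrix is *admissible* if each of its blocks is zero or invertible [7]. A component $\mathbf s_m$ is *irreducible* if no invertible linear change of coordinates divides it into two independent parts of positive dimension [8, 9]. Both properties are automatic for $d=1$.

## 3 Ambiguities of PNL-ISA

The ambiguities of ICA and PNL-ICA are studied in [1] and [5, 10], respectively. Linear ISA is treated under admissibility in [7], and under irreducibility and finite covariance in [9]. Courtade [11] describes all laws that are products along several orthogonal decompositions. None of these results is used below.

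**Theorem 1 (PNL-ISA Ambiguities with Somewhere Flat Distributions).** *Let $\mathbf A,\mathbf W\in Gl(D)$ be mixing, and let $\mathbf h:\mathbb R^D\to\mathbb R^D$ be a component-wise bijection with real analytic coordinate functions. Suppose that $\mathbf s$ and $\mathbf e=\mathbf W\mathbf h(\mathbf A\mathbf s)$ are both $d$-independent and somewhere flat. Then:*

*(i) $\mathbf h(\mathbf y)=\mathbf L\mathbf y+\mathbf p$, with $\mathbf L\in Gl(D)$ diagonal and $\mathbf p\in\mathbb R^D$. Thus $\mathbf e=\mathbf B\mathbf s+\mathbf W\mathbf p$, where $\mathbf B=\mathbf W\mathbf L\mathbf A$.*

*(ii) $\mathbf B=\mathbf C\boldsymbol\Pi\mathbf C'$, where $\mathbf C,\mathbf C'\in Gl(D)$ are block-diagonal and $\boldsymbol\Pi$ is a permutation matrix.*

*(iii) If every $\mathbf s_m$ is irreducible, or if $\mathbf B$ is admissible, then $\mathbf e_m=\mathbf C_m\mathbf s_{\pi(m)}+\mathbf c_m$ for all $m$, with a permutation $\pi$ of $\{1,\dots,M\}$, matrices $\mathbf C_m\in Gl(d)$ and vectors $\mathbf c_m\in\mathbb R^d$.*

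Theorem 1 of [4] also assumes that $\mathbf s$ has a $C^2$ density, a covariance matrix, and at most one gaussian component. We use none of these assumptions.

### 3.1 The Distortion

The plan of this part comes from [4, 5]: take mixed derivatives of a log-density (see also [12]), continue analytically, and repeat for the inverse system. The shortcut is one extra differentiation that isolates a single summand. This device is familiar from the functional equations of characterization theory [13].

**Lemma 1.** *In (1), let $\mathbf A,\mathbf W\in Gl(D)$ and let each $h_i$ be an analytic bijection of $\mathbb R$. Suppose that every row of $\mathbf A$ has nonzero entries in two different blocks, that $\mathbf s$ is $d$-independent, and that $\mathbf e$ is somewhere flat. Then $|h_i'|=\exp(q_i)$ on $\mathbb R$ for every $i$, where $q_i$ is a polynomial that is bounded below.*

*Proof.* The zeros of each $h_l'$ are isolated. Hence there is a closed coordinate cube $K$ on which no $h_l'((\mathbf A\mathbf z)_l)$ vanishes, and which $\mathbf z\mapsto\mathbf W\mathbf h(\mathbf A\mathbf z)$ maps into a set where $\mathbf e$ is flat. By change of variables, $\mathbf s$ has on $K$ the smooth log-density

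$$\text{const}+\sum_{l=1}^D\varphi_l(y_l),\qquad\text{where }\varphi_l=\ln|h_l'|,\quad\mathbf y=\mathbf A\mathbf z.\tag{2}$$

Conditioning on $\mathbf s\in K$ keeps the components independent, so (2) is a sum of functions of the single blocks $\mathbf z_m$.

Given $i$, choose $j,k$ in different blocks with $a_{ij}a_{ik}\ne0$. Differentiating (2) in $z_j$ and $z_k$ gives $\sum_l a_{lj}a_{lk}\varphi_l''(y_l)=0$. This holds on an open set of points $\mathbf y$, so we may differentiate it in $y_i$, and we obtain

$$\varphi_i'''(y_i)=0.\tag{3}$$

Thus $h_i'=\pm\exp(q_i)$ on an interval, with a polynomial $q_i$. By analyticity the same identity holds on $\mathbb R$.

If $q_i$ were unbounded below, $\exp(q_i)$ would be integrable on a half-line. The monotone function $h_i$ would then have a finite limit at one end, and would not be onto. $\square$

*Proof of Theorem 1(i).* Lemma 1 applies to (1), since an invertible block has no zero row. In particular, no $h_i'$ vanishes, so each $h_i^{-1}$ is analytic.

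The lemma also applies to the inverse system $\mathbf s=\mathbf A^{-1}\mathbf h^{-1}(\mathbf W^{-1}\mathbf e)$. Indeed, suppose that a row of $\mathbf W^{-1}$ were supported in one block $m$, with entries $\mathbf v^*\neq\mathbf 0$ there. Then $\mathbf v^*[\mathbf W_{m1},\dots,\mathbf W_{mM}]$ would be a row of the identity matrix. This is impossible: since $\mathbf W$ is mixing, that row is nonzero in two blocks.

We therefore have $|h_i'|=\exp(q_i)$ and $|(h_i^{-1})'|=\exp(r_i)$, with polynomials $q_i,r_i$ that are bounded below. The chain rule gives

$$q_i(t)=-r_i(h_i(t)),\tag{4}$$

so $q_i$ is also bounded above. Hence $q_i$ is constant, and $h_i$ is affine with nonzero slope. $\square$

### 3.2 The Linear Part

By a *projection* we mean a matrix with $\mathbf P^2=\mathbf P$, not necessarily orthogonal, and we put $\bar{\mathbf P}=\mathbf I-\mathbf P$. Adapting the terminology of [11], we say that $\mathbf P$ *splits* $\mathbf s$ if $\mathbf P\mathbf s$ and $\bar{\mathbf P}\mathbf s$ are independent.

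The next lemma is modelled on the classical fact that the $M$-projections of a Banach space commute [14, Chapter I]. Those are the projections along which the unit ball is a product. Here a flat region, which need not be convex, symmetric or bounded, takes the place of the ball.

**Lemma 2.** *If $\mathbf s$ is somewhere flat, then any two projections $\mathbf P,\mathbf Q$ that split $\mathbf s$ commute.*

*Proof.* Let $\Omega$ be the union of all open sets on which $\mathbf s$ is flat, and let $Z$ be a connected component of $\Omega$. The set $Z$ is open, and the density on it is a single positive constant, so $Z$ has finite volume. After translating $\mathbf s$, we may assume that $\mathbf 0\in Z$.

The law of $\mathbf s$ is a product measure on $\operatorname{ran}\mathbf P\oplus\operatorname{ran}\bar{\mathbf P}$. Such a measure is flat on a product of two open balls exactly when each factor is flat on its ball. So $\Omega$ is a Cartesian product, and therefore so is its component $Z$. In other words,

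$$\mathbf u,\mathbf v\in Z\quad\Longrightarrow\quad\mathbf P\mathbf u+\bar{\mathbf P}\mathbf v\in Z.\tag{5}$$

The same rule holds for $\mathbf Q$.

Take any $\mathbf y,\mathbf z\in Z$. By the rule for $\mathbf Q$, the points $\mathbf u=\mathbf Q\mathbf z+\bar{\mathbf Q}\mathbf y$ and $\mathbf v=\mathbf Q\mathbf z+\bar{\mathbf Q}\mathbf 0$ lie in $Z$. Hence $Z$ contains $\mathbf P\mathbf u+\bar{\mathbf P}\mathbf v=\mathbf Q\mathbf z+\mathbf P\bar{\mathbf Q}\mathbf y$, and then also

$$\mathbf Q(\mathbf Q\mathbf z+\mathbf P\bar{\mathbf Q}\mathbf y)+\bar{\mathbf Q}\mathbf z=\mathbf z+\mathbf Q\mathbf P\bar{\mathbf Q}\mathbf y.\tag{6}$$

Thus translation by $\mathbf Q\mathbf P\bar{\mathbf Q}\mathbf y$ maps $Z$ into itself. This vector must be zero, since otherwise $Z$ would contain infinitely many disjoint translates of a ball. As $\mathbf y$ ranges over an open set, $\mathbf Q\mathbf P\bar{\mathbf Q}=\mathbf 0$. Exchanging $\mathbf Q$ and $\bar{\mathbf Q}$ gives $\bar{\mathbf Q}\mathbf P\mathbf Q=\mathbf 0$. Therefore $\mathbf Q\mathbf P=\mathbf Q\mathbf P\mathbf Q=\mathbf P\mathbf Q$. $\square$

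*Proof of Theorem 1(ii).* Let $\mathbf P_m$ be the coordinate projection onto block $m$, and let $\mathbf Q_n=\mathbf B^{-1}\mathbf P_n\mathbf B$. Since $\mathbf s$ and $\mathbf B\mathbf s$ are $d$-independent, all these projections split $\mathbf s$. By Lemma 2 they commute. With $V_{mn}=\operatorname{ran}(\mathbf Q_n\mathbf P_m)$ we therefore have

$$\operatorname{ran}\mathbf P_m=\bigoplus_n V_{mn},\qquad\operatorname{ran}\mathbf Q_n=\bigoplus_m V_{mn}.\tag{7}$$

Choose a basis in each $V_{mn}$. Listed by increasing $m$, these vectors are the columns of a block-diagonal matrix $\mathbf T\in Gl(D)$. Listed by increasing $n$, they are the columns of $\mathbf T\boldsymbol\Pi^{-1}$ for a permutation matrix $\boldsymbol\Pi$. Since $\mathbf B$ maps $\operatorname{ran}\mathbf Q_n$ onto $\operatorname{ran}\mathbf P_n$, the matrix $\mathbf C=\mathbf B\mathbf T\boldsymbol\Pi^{-1}$ is block-diagonal. So $\mathbf B=\mathbf C\boldsymbol\Pi\mathbf T^{-1}$ has the required form. $\square$

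*Proof of Theorem 1(iii).* Since $\mathbf P_n\mathbf B\mathbf P_m=\mathbf B\mathbf Q_n\mathbf P_m$, the block $\mathbf B_{nm}$ has rank $\dim V_{mn}$. If $\mathbf B$ is admissible, this number is $0$ or $d$.

The same holds if $\mathbf s_m$ is irreducible. Indeed, $\mathbf P_m\mathbf Q_n\mathbf s$ and $\mathbf P_m\bar{\mathbf Q}_n\mathbf s$ are independent, and they are the parts of $\mathbf P_m\mathbf s$ in $V_{mn}$ and in its complement $\bigoplus_{k\ne n}V_{mk}$. One of these two subspaces must therefore be zero.

By (7), the ranks in each block row and in each block column of $\mathbf B$ add up to $d$. So each block row and block column contains exactly one nonzero block, and that block is invertible. $\square$

## 4 Illustrations

### 4.1 Reducible Sources

We show that the condition in (iii) cannot simply be omitted, even under all the hypotheses of [4]. The underlying regrouping of sources is known in linear ISA, where irreducibility serves to exclude it [8].

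First, for $M\geq2$, every $\mathbf B\in Gl(D)$ is a product $\mathbf W\mathbf A$ of mixing matrices. The matrices whose blocks are all invertible form a dense open subset of $Gl(D)$, and $\mathbf A\mapsto\mathbf B\mathbf A^{-1}$ is a homeomorphism of $Gl(D)$. So $\mathbf A$ and $\mathbf W=\mathbf B\mathbf A^{-1}$ can both be taken in this subset. Every ambiguity of linear ISA thus occurs in (1), with $\mathbf h$ the identity.

Now let $d=M=2$ and $\mathbf s=[\sigma_1;\sigma_2;\sigma_3;\sigma_4]$. Take the $\sigma_i$ independent, with a smooth, compactly supported density that is constant and positive near $0$. Let $\mathbf B$ exchange the second and third coordinates. All hypotheses of [4, Theorem 1] hold, but $\mathbf e_1=[\sigma_1;\sigma_3]$ is a function of neither $\mathbf s_1$ nor $\mathbf s_2$. Part (ii) allows for this kind of regrouping.

### 4.2 Discontinuous Densities

Several test sources in [4] are uniformly distributed on geometric shapes. A uniform distribution on a bounded set with nonempty interior has no continuous density, so the $C^2$ hypothesis excludes it. It is, however, somewhere flat.

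For example, let the $\mathbf s_m$ be independent and uniform on triangles in the plane. They are irreducible, because a triangle is not a Cartesian product in any linear coordinates. All three parts of Theorem 1 then apply whenever $\mathbf A$, $\mathbf W$, $\mathbf h$ and $\mathbf e$ satisfy its hypotheses.

## 5 Conclusions

For mixing matrices, analytic bijective distortions and somewhere flat distributions, PNL-ISA separability follows from two elementary facts. The function $\ln|h_i'|$ is a polynomial bounded on both sides, so the distortion is affine. A flat region has finite volume, so the projections that split the source commute. No smoothness or moments of the source are needed. The remaining ambiguities are translations, invertible maps within the subspaces, and a permutation of coordinates, which moves whole components in the irreducible and admissible cases.
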